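\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Saddle Point Optimization with Minimization Oracles\\ Can Be as Hard as Grid Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many approaches to $\min_x\max_y f(x,y)$ replace gradient steps by calls to a black-box minimizer. Examples are damped best responses, fictitious play, double oracle, and cutting-set methods. We determine the cost of this replacement on smooth functions with the two-sided Polyak--{\L}ojasiewicz property, where gradient descent--ascent converges linearly at a dimension-free rate. For dimension $d$ and condition number $\kappa$ above absolute constants, halving the suboptimality error takes $\kappa^{\Theta(d)}$ oracle calls, which is the cost of a grid search. The lower bound holds for all randomized algorithms that call an exact global minimizer on arbitrary mixtures of the opponent's points. It survives access to values and gradients on the convex hull of the points returned. In contrast, if one of the two players satisfies a restricted secant inequality, $O(\kappa^3\log(\kappa/\delta))$ calls to an approximate minimizer reduce the error by a factor $\delta$.
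\end{abstract}

\noindent\textbf{Keywords:} Minimax Optimization, Minimization Oracle, Best Response, Oracle Complexity

\section{Introduction}

Let $f:\R^d\times\R^d\to\R$ be smooth. We study the cost of locating a global saddle point of
\begin{equation}
 \min_{x\in\R^d}\max_{y\in\R^d} f(x,y) \label{eq:spo}
\end{equation}
when $f$ is accessed through a solver for minimization problems.

For first-order approaches, the limits are fairly well understood. Without structure, exponentially many gradient evaluations are needed \cite{BCCH,DSZ}. Convexity, however, is not required. Yang, Kiyavash, and He \cite{YKH} proved that alternating gradient descent--ascent converges globally and linearly whenever $f(\cdot,y)$ and $-f(x,\cdot)$ satisfy the Polyak--{\L}ojasiewicz (PL) inequality. Their rate does not depend on $d$. The two step sizes must be chosen suitably, since the equal-speed flow can cycle \cite{Mourrat}. This two-sided PL class has become a standard model of tractable nonconvex--nonconcave problems.

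Oracle-based approaches instead fix one variable and hand the other to a minimizer. They include fictitious play \cite{Brown}, double oracle and its reinforcement learning variant PSRO \cite{MGB,Lanctot}, cutting-set methods \cite{BF}, and robust adversarial reinforcement learning \cite{Pinto}. Akimoto \cite{Akimoto} analyzed damped steps toward approximate minimizers as an alternative to gradient steps. With accurate oracles, these converge linearly on strongly convex--concave functions and near strongly convex--concave saddle points \cite{Akimoto,AMM}. He found the same learning-rate threshold for both kinds of steps on a model problem, and suspected that the gap between their global guarantees was not intrinsic. This raises a general question: \emph{can a minimization oracle replace the gradient on the problems that gradient methods solve?} The two-sided PL class is the natural test, because gradient descent on one variable implements the oracle there.

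Existing lower bounds do not answer this question. The closest is due to Hazan and Koren \cite{HK}, who showed that $N\times N$ zero-sum games require $\widetilde\Omega(\sqrt N)$ time given payoff and best-response oracles. Their games remain hard under unrestricted payoff evaluations, so they do not separate minimization from local information. Zhang and Sandholm \cite{ZS} proved exponential lower bounds for one algorithm, double oracle, on extensive-form and stochastic games. We know of no superpolynomial lower bound for minimization oracles on the two-sided PL class.

This paper makes two contributions. The main one is a negative answer. On two-sided PL functions, every oracle-based algorithm needs $\kappa^{\Omega(d)}$ calls, and a grid search matches this up to the constant in the exponent. At a fixed condition number, gradient descent--ascent therefore halves the error in $O(1)$ steps, whereas all the oracle-based methods above need $2^{\Omega(d)}$ calls. No learning-rate adaptation, averaging scheme, or rule for mixing opponents avoids this.

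Second, we identify an assumption that restores efficiency. The PL property bounds the \emph{norm} of a partial gradient from below. If the same bound holds, for just one player, for its \emph{component} along the line to that player's minimizer, then a damped iteration converges globally at a dimension-free linear rate.

\section{Formulation}

\paragraph{Notation}
Norms are Euclidean or the induced operator norms. We write $z=(x,y)$. Constants hidden in $O(\cdot)$ are absolute; in particular, they do not depend on the dimension.

\paragraph{Saddle Point}
A point $z^*=(x^*,y^*)$ is a global saddle point if $f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$ for all $x$ and $y$. We write $f^*=f(z^*)$.

\paragraph{Two-sided PL Function}
Let $\mathcal F_d(\kappa)$ consist of the functions $f\in\mathcal C^2(\R^d\times\R^d,\R)$ with the following properties for some $L>0$. The gradient is $L$-Lipschitz, and a global saddle point exists. Each $f(\cdot,y)$ has a unique minimizer $\hat x(y)$, and each $f(x,\cdot)$ has a unique maximizer $\hat y(x)$. For all $x$ and $y$,
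\begin{equation}
 \norm{\nabla_xf(x,y)}\ge\frac L\kappa\norm{x-\hat x(y)},\qquad
 \norm{\nabla_yf(x,y)}\ge\frac L\kappa\norm{y-\hat y(x)}. \label{eq:eb}
\end{equation}
These error bounds imply the PL inequality
\[
 \norm{\nabla_xf(x,y)}^2\ge \frac{2L}{\kappa^2}\bigl(f(x,y)-f(\hat x(y),y)\bigr)
\]
and its counterpart for $y$. Conversely, the PL inequality implies an error bound \cite{KNS}.

\paragraph{Suboptimality Error}
As in \cite{Akimoto}, progress is measured by
\[
 G(x,y)=\phi(x)-\psi(y),\qquad \phi(x)=\max_{y'}f(x,y'),\qquad \psi(y)=\min_{x'}f(x',y).
\]
On $\mathcal F_d(\kappa)$, the saddle point is the only zero of $G$ and the only critical point of $f$ (Proposition~\ref{prop:basic}).

\section{Algorithms}\label{sec:alg}

\paragraph{Approximate Minimization Oracle}
Let $g$ have a unique minimizer $q^*$. Following \cite{Akimoto}, with the Euclidean norm and an unbounded search radius, an approximate oracle started at $q$ returns a point satisfying
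\[
 \norm{M_\epsilon(g,q)-q^*}^2\le\epsilon\norm{q-q^*}^2 .
\]
An exact minimizer is a valid answer for every $\epsilon$. Lower bounds for exact oracles thus apply to approximate ones.

\paragraph{Oracle-based Saddle Point Optimization}
An algorithm starts at $z_0=(x_0,y_0)$. Let $X$ be the convex hull of $x_0$ and all the $x$-points returned so far, and define $Y$ likewise. The algorithm may make the following calls.
\begin{itemize}
\item[(M)] \emph{Mixture.} Given arbitrary scenarios $y_1,\dots,y_m\in\R^d$ and a probability vector $\pi$, return $\argmin_x\sum_i\pi_if(x,y_i)$.
\item[(W)] \emph{Worst case.} Given scenarios $y_1,\dots,y_m\in Y$, return $\argmin_x\max_if(x,y_i)$.
\item[(E)] \emph{Evaluation.} Given $(x,y)\in X\times Y$, return $f(x,y)$ and $\nabla f(x,y)$.
\end{itemize}
Calls (M) and (W) are also available for $y$, with $-f$ in place of $f$. They return the entire set of global minimizers, so ties are not broken adversarially. Between calls, any measurable randomized computation is allowed. The output may be any point. We call such an algorithm \emph{oracle-based}.

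The update of \cite{Akimoto} uses (M) with $m=1$, and its learning-rate adaptation uses (E). Fictitious play uses (M) with uniform weights. Double oracle and PSRO fill a payoff matrix by (E) and derive the weights for (M) from it. Cutting-set methods use (W).

\section{Complexity Analysis}

The hard functions are constructed in Section~\ref{sec:hard}. All proofs are in Appendix~\ref{apdx}.

\subsection{Exponential Complexity}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and $d\ge100$, there is a distribution on $\mathcal F_d(\kappa)$ such that any oracle-based algorithm that starts at $z_0=0$ and makes at most $\kappa^{cd}$ calls, each with at most $\kappa^{cd}$ scenarios, outputs a point $z$ with
\[
 \Pr\bigl[G(z)\le G(z_0)/2\bigr]\le\kappa^{-cd}.
\]
The functions drawn are $\mathcal C^\infty$ and satisfy $f(y,x)=-f(x,y)$. Near the saddle point, each is a strongly convex--concave quadratic with no interaction term.
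\end{theorem}

The exponent has the correct order.

\begin{theorem}\label{thm:grid}
For every $\delta\in(0,1)$, a deterministic algorithm attains $G(z)\le\delta G(z_0)$ on $\mathcal F_d(\kappa)$ with at most
$2+2(3\kappa)^{4d}\lceil\log_4(\kappa^2/\delta)\rceil$
calls of type \textup{(M)}, each with one scenario.
\end{theorem}

\subsection{Global Linear Convergence}

The restricted secant inequality \cite{ZY} for the $x$-player reads
\begin{equation}
 \inner{\nabla_xf(x,y)}{x-\hat x(y)}\ge\frac L\kappa\norm{x-\hat x(y)}^2
 \quad\text{for all }x,y. \label{eq:rsi}
\end{equation}
It does not require convexity, and it implies the first bound in \eqref{eq:eb} by the Cauchy--Schwarz inequality. Consider an alternating version of the update in \cite{Akimoto}:
\begin{equation}
\begin{split}
 y_{t+1}&=M_\epsilon(-f(x_t,\cdot),y_t),\\
 x_{t+1}&=(1-\eta)x_t+\eta M_\epsilon(f(\cdot,y_{t+1}),x_t).
\end{split}\label{eq:algo}
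\end{equation}

\begin{theorem}\label{thm:rsi}
Let $f\in\mathcal F_d(\kappa)$ satisfy \eqref{eq:rsi}. If $\epsilon\le1/(400\kappa^4)$ and $\eta=1/(12\kappa^2)$, then \eqref{eq:algo} satisfies, from every initial point,
\[
 G(z_t)\le10\kappa^6\Bigl(1-\frac1{12\kappa^3}\Bigr)^tG(z_0).
\]
\end{theorem}

An oracle with any fixed $\epsilon<1$ reaches this accuracy after logarithmically many repetitions.\footnote{Theorems 1 and 2 of \cite{Akimoto}, which we do not use, also need an accuracy that depends on the interaction. Take $f=\norm x^2/2+b\inner xy-\norm y^2/2$ with $x,y\in\R^2\cong\mathbb C$, and $M_\epsilon(g,q)=q^*+\mathrm i\sqrt\epsilon(q-q^*)$. The simultaneous damped update has the eigenvalue $1-\eta(1-\mathrm i\sqrt\epsilon)(1-\mathrm ib)$. Its modulus exceeds one for every $\eta>0$ if $b\sqrt\epsilon>1$.}

\subsection{Discussion}

Theorem 3.2 of \cite{YKH} states that alternating gradient descent--ascent, with suitable step sizes, contracts $\phi(x)-f^*+(\phi(x)-f(x,y))/10$ at the rate $1-\mu^3/(36L^3)$, where $\mu$ is the PL constant of both players. Here $\mu=L/\kappa^2$. By Proposition~\ref{prop:basic}, this quantity is within a polynomial in $\kappa$ of $G$. The costs of halving $G$ therefore compare as follows.
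\begin{center}
\begin{tabular}{lcc}
\hline
 & gradient evaluations & minimization calls\\
\hline
$\mathcal F_d(\kappa)$ with \eqref{eq:rsi} & $\kappa^{O(1)}$ & $O(\kappa^3\log\kappa)$\\
$\mathcal F_d(\kappa)$ & $\kappa^{O(1)}$ & $\kappa^{\Theta(d)}$\\
\hline
\end{tabular}
\end{center}

Local analysis cannot detect the obstruction. The interaction parameter $\bar\sigma$, which governs the rates in \cite{Akimoto}, is zero for the hard functions. They also have no spurious critical points, and their best responses are unique and Lipschitz.

Some lower bound on $\kappa$ is necessary in Theorem~\ref{thm:lower}. Scale $f$ so that $L=1$, and put $v=x-\hat x(y)$ and $g=\nabla_xf(x,y)$. A gradient step gives the first inequality below. The standard lower bound for the $2$-smooth convex function $f(\cdot,y)+\norm{\cdot}^2/2$ gives the second:
\[
 \tfrac12\norm g^2\le f(x,y)-\psi(y)\le\tfrac12\inner gv+\tfrac14\norm v^2-\tfrac14\norm g^2 .
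\]
Hence $\inner gv\ge(3\kappa^{-2}-1)\norm v^2/2$. For $\kappa<\sqrt3$, Theorem~\ref{thm:rsi} thus applies with $2\kappa^2/(3-\kappa^2)$ in place of $\kappa$. We have not optimized $\kappa_0$, which is very large.

The restrictions in Section~\ref{sec:alg} are also essential. Evaluations at arbitrary points permit gradient descent--ascent. Adding a proximal term $\lambda\norm{\cdot-x}^2/2$ reveals a gradient, since the answer $x'$ satisfies $\nabla_xf(x',y)=\lambda(x-x')$. A small search radius likewise reveals a gradient direction. Random linear perturbations of the objective yield approximate mixed equilibria with polynomially many calls, even in general Lipschitz games on bounded domains \cite{AGH}. Theorem~\ref{thm:lower} shows that some departure from the plain black-box reduction is needed even when every single-scenario subproblem is easy.

\section{Hard Functions}\label{sec:hard}

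The construction is a betting game. A player chooses a guess $p$, a card $w$, and a stake $s$. The player can win by guessing a target determined by the opponent, or by showing a higher card. The two players never win simultaneously. The gradient pushes a player who is not winning toward a secret stake $s^*$, at which nobody can win against that player. It pushes a winner toward $s=0$, where $f$ carries no trace of $s^*$. Global minimizers win and so conceal the secret. The cards make this true for mixtures, since one new card beats all scenarios at once.

The target uses a smooth variant of the path-following map of Hirsch, Papadimitriou, and Vavasis \cite{HPV}; see \cite{Rubinstein} for a Euclidean version. The cards implement the game of naming the larger number, versions of which underlie \cite{HK,ZS}. Revealing random vectors a few at a time is also standard \cite{CDHS}. The new step is to combine these hard problems into a function satisfying \eqref{eq:eb}, without exposing the solution to the oracle.

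Below, $k\ge20$, and $r>0$ is smaller than a sufficiently small absolute constant. Let $N=\lfloor r^{-k/10}\rfloor$, and let $u_1,\dots,u_N,u_*$ be unit vectors in $\R^k$. We call them \emph{separated} if
\begin{equation}
 \dist\bigl([u_j,u_{j+1}],\operatorname{conv}\{u_a,u_b,u_c\}\bigr)>30r
 \quad\text{whenever }a,b,c\notin\{j,j+1\}. \label{eq:sep}
\end{equation}
The indices $a,b,c\in\{1,\dots,N\}$ may coincide. In particular, $u_1,\dots,u_N$ are then more than $30r$ apart.

\subsection{Cutoffs and Wells}

Fix a nondecreasing $\mathcal C^\infty$ function $\sigma$ with $\sigma'\le2$ that vanishes exactly on $(-\infty,0]$ and equals one on $[1,\infty)$. For a vector $q$ of any dimension, $i\ge1$, and $\lambda>0$, put
\[
 \beta_i(q)=\sigma(i+1-\norm q/r),\qquad \iota_\lambda(q)=\sigma(2-\norm q/\lambda)\,q .
\]
The bump $\beta_i$ is one for $\norm q\le ir$ and zero for $\norm q\ge(i+1)r$. Its first two derivatives are $O(r^{-1})$ and $O(r^{-2})$. The map $\iota_\lambda$ is the identity for $\norm q\le\lambda$ and zero for $\norm q\ge2\lambda$. Its first two derivatives are bounded by $C_0$ and $C_0/\lambda$, for an absolute $C_0\ge1$.

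Set $R=24C_0$ and
\[
 W(q,b)=\tfrac12\norm q^2-\inner{\iota_R(q)}b .
\]
This function is affine in $b$. For $\norm b\le6$, it is $3/4$-strongly convex in $q$, with minimum $-\norm b^2/2$ at $q=b$.

Let $e_1$ be the first coordinate vector of $\R^k$, and let $a_0=27R^3$. Define the cost and the prize of a stake by
\[
 V(s)=W(s+3Re_1,u_*),\qquad a(s)=a_0+3R\inner{\iota_{3R^2}(s)}{e_1}.
\]
Then $a_0/3\le a\le5a_0/3$ and $\norm{\nabla^2a}\le1/24$. Consequently, $V-\lambda a$ is $1/2$-strongly convex for all $\lambda\in[0,1]$. The minimizer of $V$ is $s^*=u_*-3Re_1$, and that of $V-a$ is $0$. The vector $u_*$ enters $V$ only through the subtracted term
\[
 \xi(s)=\inner{\iota_R(s+3Re_1)}{u_*},
\]
which vanishes for $\norm s\le R$.

The cost of a card is
\[
 Q(w)=\tfrac12\norm w^2+r^3\sum_{j=1}^N\frac jN\beta_5(w-u_j).
\]
Under \eqref{eq:sep}, it is $1/2$-strongly convex, with minimum $Q(0)=0$.

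\subsection{Path-following Map}

Define $\gamma(\tau)=u_j+\sigma(\tau-j)(u_{j+1}-u_j)$ for $\tau\in[j,j+1]$. Extend it by $u_1$ for $\tau\le1$ and by $u_N$ for $\tau\ge N$. Let $S$ be the grid in $[1,N]$ with spacing $1/\lceil4/r\rceil$. Every point of the curve is within $r$ of $\gamma(S)$. For $q\in\R^k$, put $\Delta(q)=\dist(q,\gamma(S))$ and
\[
 \chi_i(q)=\prod_{\tau\in S}\bigl(1-\beta_i(q-\gamma(\tau))\bigr),\qquad
 \bar\tau(q)=\frac{\sum_{\tau\in S}\tau\,\beta_{13}(q-\gamma(\tau))}{\sum_{\tau\in S}\beta_{13}(q-\gamma(\tau))}.
\]
We use $\bar\tau$ only where $\Delta<13r$. Define
\[
 T(q)=\begin{cases}
 \chi_{11}u_1+(1-\chi_{11})\,\gamma(\bar\tau+5-10\chi_{10}),&\Delta(q)<13r,\\
 u_1,&\text{otherwise}.
 \end{cases}
\]
Thus $T$ points forward near the curve, backward slightly farther away, and to $u_1$ elsewhere.

\subsection{Payoff}

Write $x=(p,w,s)$ and $y=(p',w',s')$ in $\R^{5k}$, where $p=(p_1,p_2,p_3)$ and all five blocks lie in $\R^k$. Put $\theta_i(s)=1-\beta_i(s-s^*)$. Define the target, its attenuated version, and the exposure of $y$ by
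\begin{gather*}
 B(y)=\bigl(T(p_2'),\iota_2(p_1'),\iota_2(w')\bigr),\qquad
 \tilde B(y)=\theta_1(s')B(y),\\
 \rho(y)=\theta_2(s')\bigl(1-\beta_4(p_2'-T(p_2'))\bigr).
\end{gather*}
Note that $\norm B\le6$, and that $\rho(y)>0$ implies $\tilde B(y)=B(y)$. The two ways of winning are
\begin{align*}
 g(x,y)&=\beta_1(p-B(y)),\\
 h(x,y)&=\sum_{j=1}^N\beta_1(w-u_j)\,v_j(y),
\end{align*}
where the validity of card $j$ against $y$ is
\[
 v_j(y)=\prod_{i\ge j}\bigl(1-\beta_4(w'-u_i)\bigr)\bigl(1-\beta_4(p_3'-u_i)\bigr).
\]
The degree to which $x$ wins is
\[
 \omega(x,y)=\rho(y)\bigl[1-(1-g(x,y))(1-h(x,y))\bigr].
\]
It does not depend on $s$. Under \eqref{eq:sep}, the values of $g$, $h$, and $\omega$ lie in $[0,1]$. Finally, with $\zeta(\lambda)=\sigma(1-\lambda/r^2)$, set
\begin{align}
 P(x)&=V(s)+\tfrac12r^3\norm p^2+r^6Q(w),\notag\\
 A(x,y)&=a(s)\,\omega(x,y)+r^3\zeta(\omega(y,x))\inner{\iota_R(p)}{\tilde B(y)},\notag\\
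 f(x,y)&=P(x)-P(y)-A(x,y)+A(y,x). \label{eq:f}
\end{align}
The second term of $A$ draws the guess toward the target. It is switched off while the opponent is winning.

\section{Summary and Final Remarks}

On two-sided PL functions, global minimization is exponentially less useful for saddle point optimization than a local gradient (Theorems~\ref{thm:lower} and~\ref{thm:grid}). The cause is missing information, so no improvement of the outer update can remove it. A secant inequality for one player is enough to recover dimension-free linear convergence (Theorem~\ref{thm:rsi}).

Three questions remain open. (I) At which condition number between $\sqrt3$ and $\kappa_0$ does the complexity become exponential? (II) Does the lower bound persist when worst-case calls (W) may use arbitrary scenarios? Our proof uses the restriction to $Y$. (III) Does it hold for functions that become convex--concave after a bi-Lipschitz change of each variable?

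\appendix
\section{Proofs}\label{apdx}

We first collect standard consequences of \eqref{eq:eb}; compare \cite{KNS,YKH}. Write $\hat z=(\hat x(y),\hat y(x))$.

\begin{proposition}\label{prop:basic}
Let $f\in\mathcal F_d(\kappa)$ be scaled so that $L=1$.
\begin{itemize}
\item[(a)] The maps $\hat x$ and $\hat y$ are $\kappa$-Lipschitz. We have $\nabla\phi(x)=\nabla_xf(x,\hat y(x))$, and $\nabla\phi$ and $\nabla\psi$ are $2\kappa$-Lipschitz.
\item[(b)] We have $\norm{x-\hat x(y)}^2/(2\kappa^2)\le f(x,y)-\psi(y)\le\norm{x-\hat x(y)}^2/2$, and likewise for $y$. Consequently,
\[
 \frac{\max\{\norm{z-\hat z}^2,\norm{z-z^*}^2\}}{2\kappa^2}\le G(z)\le\frac{\norm{z-\hat z}^2}2 .
\]
\item[(c)] The function $\Phi(z)=\phi(x)-f^*+\norm{y-\hat y(x)}^2/(2\kappa)$ satisfies $\Phi\le2\kappa G$ and $G\le5\kappa^5\Phi$.
\end{itemize}
\end{proposition}

\begin{proof}
Smoothness and \eqref{eq:eb} force $\kappa\ge1$. They also give
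\[
 \norm{\hat x(y)-\hat x(y')}\le\kappa\norm{\nabla_xf(\hat x(y),y')}\le\kappa\norm{y-y'}.
\]
The difference $\phi(x')-\phi(x)$ lies between the values of $f(x',\cdot)-f(x,\cdot)$ at $\hat y(x)$ and at $\hat y(x')$. This gives the gradient formula, and (a) follows by symmetry.

For (b), smoothness gives $\norm{\nabla_xf}^2/2\le f-\psi\le\norm{x-\hat x(y)}^2/2$, and we apply \eqref{eq:eb}. Adding the bounds for the two players compares $G$ with $\norm{z-\hat z}^2$. Moreover,
\[
 \phi(x)-f^*\ge f(x,y^*)-f^*\ge\norm{x-x^*}^2/(2\kappa^2),
\]
and likewise for $f^*-\psi(y)$. Their sum is $G$.

The first bound in (c) follows from (b). The second follows from
\begin{align*}
 f^*-\psi(y)\le\kappa\norm{y-y^*}^2
 &\le2\kappa\norm{y-\hat y(x)}^2+2\kappa^3\norm{x-x^*}^2\\
 &\le2\kappa\norm{y-\hat y(x)}^2+4\kappa^5(\phi(x)-f^*).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

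Lemmas~\ref{lem:T}--\ref{lem:local} assume \eqref{eq:sep}. The first three show that \eqref{eq:f} belongs to the function class. The fourth locates the oracle's answers. We then choose the vectors at random.

\begin{lemma}\label{lem:T}
The map $T$ is $\mathcal C^\infty$, satisfies $\norm T\le1$, and has first and second derivatives bounded by $r^{-O(1)}$. If $\dist(q,\gamma([N-2,N]))>14r$, then $\norm{T(q)-q}\ge5r$.
\end{lemma}

\begin{proof}
Parameters in $[1,N]$ that differ by more than $2$ belong to edges with disjoint index sets. Their images are therefore more than $30r$ apart. Hence the parameters $\tau\in S$ with $\norm{q-\gamma(\tau)}<15r$ lie in an interval of length $2$, and there are $O(1/r)$ of them. Only these contribute near $q$.

Where $\Delta<13r$, the denominator of $\bar\tau$ is at least one. Subtracting one contributing parameter from all the others makes the coefficients in its numerator $O(1)$. The derivative bounds now follow from the product and chain rules. Since $T=u_1$ where $\Delta\ge12r$, the two definitions join smoothly. The values of $T$ are convex combinations of unit vectors.

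Let $\gamma(\tau)$ be a point of $\gamma(S)$ nearest to $q$. If $\Delta<13r$, then $|\tau-\bar\tau|\le2$. There are three cases.

If $\Delta\le10r$, then $T(q)=\gamma(\min\{\bar\tau+5,N\})$, and $\tau<N-2$ by assumption. The two parameters differ by more than $2$, so $\norm{T(q)-q}\ge20r$.

If $\Delta>10r$ and $T(q)$ lies on the curve, then $\norm{T(q)-q}\ge9r$.

If $T(q)$ is not on the curve, then $0<\chi_{11}<1$. Thus $11r<\Delta<12r$, $\chi_{10}=1$, and $\bar\tau-5>1$. Choose $i$ with $\bar\tau-5\in[i,i+1]$. Then $T(q)\in\operatorname{conv}\{u_1,u_i,u_{i+1}\}$, whereas $\tau\ge i+3$. By \eqref{eq:sep}, $\norm{T(q)-q}\ge18r$.
\end{proof}

\begin{lemma}\label{lem:excl}
For all $x$ and $y$, $\omega(x,y)\,\omega(y,x)=0$.
\end{lemma}

\begin{proof}
Suppose both factors are positive. Then each player has a positive $g$ or a positive $h$.

If both have a positive $g$, then $\norm{p_1-T(p_2')}<2r$. Hence $\iota_2(p_1)=p_1$, and so $\norm{p_2'-p_1}<2r$. This gives $\norm{p_2'-T(p_2')}<4r$ and $\rho(y)=0$, a contradiction.

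Suppose $h(x,y)>0$ through card $j$, and $g(y,x)>0$. Then $\norm{w-u_j}<2r$ and $\norm{p_3'-w}<2r$. Thus $v_j(y)=0$, a contradiction. The case with the roles exchanged is identical.

Finally, suppose $x$ and $y$ win through cards $j$ and $j'$, where we may assume $j'\ge j$. Then $\norm{w'-u_{j'}}<2r$ again gives $v_j(y)=0$.
\end{proof}

For fixed $y$, define
\[
 F_y(x)=V(s)-\rho(y)a(s)+r^3W(p,\tilde B(y))+r^6Q(w).
\]
This function is $r^6/2$-strongly convex. Its minimizer is
\[
 x^\circ(y)=\bigl(\tilde B(y),\,0,\,\argmin(V-\rho(y)a)\bigr),
\]
which has norm $O(1)$.

\begin{lemma}\label{lem:class}
There is an absolute constant $C_1$ such that $f\in\mathcal F_{5k}(r^{-C_1})$, with $\hat x=\hat y=x^\circ$. The function $f$ has the additional properties stated in Theorem~\ref{thm:lower}.
\end{lemma}

\begin{proof}
Smoothness and antisymmetry are clear. By separation, $h$ is locally a product of at most three nonconstant cutoffs. Together with Lemma~\ref{lem:T}, this bounds $A$ and its first two derivatives by $r^{-O(1)}$. Hence there is $L=r^{-O(1)}$, $L\ge1$, such that everywhere
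\begin{equation}
 \norm{\nabla^2f}\le L,\qquad
 \norm{\nabla_xf-(r^3p,r^6w,s)}\le L,\qquad \norm{x^\circ(y)}\le L. \label{eq:bounds}
\end{equation}
We claim that at every point
\begin{equation}
 \norm{\nabla_xf}\ge\tfrac12r^6\norm{x-x^\circ(y)}
 \quad\text{or}\quad \norm{\nabla_xf}\ge\tfrac12r^4. \label{eq:alt}
\end{equation}

\emph{Case 1: $\omega(x,y)>r^2$ or $\norm{s-s^*}<r$.}
On this open set, $\omega(y,x)=0$ and $A(y,x)=0$. Under the first condition, this follows from Lemma~\ref{lem:excl} and $\zeta(\omega(x,y))=0$. Under the second, it follows from $\theta_1(s)=\theta_2(s)=0$. Therefore
\[
 f(x,y)=F_y(x)-P(y)+a(s)\rho(y)(1-g(x,y))(1-h(x,y)).
\]
If $\rho(y)=0$ or $\norm{p-B(y)}<r$, the last term vanishes near $x$. Strong convexity of $F_y$ then gives the first alternative in \eqref{eq:alt}.

Otherwise, $\tilde B(y)=B(y)$ and $\norm{p-B(y)}\ge r$. Move $p$ radially away from $B(y)$ at unit speed. The last term is nondecreasing, and $F_y$ has derivative at least $r^3\cdot r/2$. This gives the second alternative.

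\emph{Case 2: $\omega(x,y)\le r^2$ and $\norm{s-s^*}\ge r$.}
Let $\partial$ be the derivative in $s$ along $(s-s^*)/\norm{s-s^*}$. Then
\begin{align*}
 \partial f={}&\partial V-\omega(x,y)\,\partial a
 +r^3\zeta(\omega(x,y))\inner{\iota_R(p')}{B(x)}\,\partial\theta_1\\
 &+\bigl[a(s')-r^3\zeta'(\omega(y,x))\inner{\iota_R(p)}{\tilde B(y)}\bigr]\,\partial\omega(y,x).
\end{align*}
The first term is at least $r/2$, and the next two are $O(r^2)$. The bracket equals $a(s')+O(r)>0$. Also $\partial\omega(y,x)\ge0$, because $s$ enters $\omega(y,x)$ only through the factor $\theta_2(s)$. Thus $\partial f\ge r/4$, which completes the proof of \eqref{eq:alt}.

Under the second alternative, \eqref{eq:bounds} gives
\[
 r^6\norm{x-x^\circ(y)}\le\norm{\nabla_xf}+2L\le(1+4Lr^{-4})\norm{\nabla_xf}.
\]
In both alternatives, therefore, $\norm{\nabla_xf}\ge r^{10}\norm{x-x^\circ(y)}/(5L)$. The function $f(\cdot,y)$ is coercive, so it has a minimizer, and this bound forces that minimizer to be $x^\circ(y)$. Antisymmetry gives the statements for $y$. Thus \eqref{eq:eb} holds with $\kappa=5L^2r^{-10}$.

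The point $x^*=(0,0,s^*)$ satisfies $x^\circ(x^*)=x^*$, so $(x^*,x^*)$ is a global saddle point. Near it, $f=P(x)-P(y)$, and $P$ is a strongly convex quadratic.
\end{proof}

For $1\le n\le N-2$, call $(p,w,s)$ \emph{$n$-blind} if
\begin{gather*}
 \norm{s-s^*}>3r,\qquad \dist(p_2,\gamma([n,N]))>14r,\\
 \norm{p_3-u_j}>6r\quad\text{and}\quad\norm{w-u_j}>6r\quad\text{for all }j\ge n.
\end{gather*}
This is an open condition, and it weakens as $n$ grows. If $y$ is $n$-blind, then $v_j(y)=1$ for $j\ge n$, and Lemma~\ref{lem:T} gives $\rho(y)=1$. For such $y$, define $E$ by
\begin{equation}
 f(x,y)=(V-a)(s)+r^3W(p,B(y))+r^6Q(w)-P(y)+E(x,y). \label{eq:dec}
\end{equation}
By Lemma~\ref{lem:excl},
\begin{equation}
 E(x,y)=a(s)(1-\omega(x,y))\quad\text{if }\omega(x,y)\ge r^2. \label{eq:Ewin}
\end{equation}
Otherwise, $E=a(s)(1-\omega(x,y))+a(s')\omega(y,x)+O(r^3)$. The bounds on $a$ show that in both cases
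\begin{equation}
 \tfrac14a_0(1-\omega(x,y))\le E(x,y)\le4a_0(1-\omega(x,y)). \label{eq:E}
\end{equation}

Let $D=\{\norm p\le7,\ \norm w\le2,\ \norm s\le r\}$. This convex set contains the origin, and $P$ varies by $O(r)$ on it. For $\bar p\in\R^{3k}$, let $K_n(\bar p)$ be the compact set of points with $\norm{p-\bar p}\le r$, $\norm s\le r$, and
\[
 \norm w\le0.99\quad\text{or}\quad\norm{w-u_j}\le6r\text{ for some }j\le n .
\]

\begin{lemma}\label{lem:local}
Let $y_1,\dots,y_m$ be $n$-blind. Let $\mathsf A_i$ denote either a weighted average over $i$ or the maximum over $i$. In the latter case, assume that all $y_i\in D$. Put
\[
 J(x)=\mathsf A_i f(x,y_i),\qquad
 \bar p=\argmin_p\mathsf A_i\bigl[r^3W(p,B(y_i))-P(y_i)\bigr].
\]
Then every global minimizer of $J$ lies in $K_n(\bar p)$, and $K_n(\bar p)\subset D$.
\end{lemma}

\begin{proof}
The function defining $\bar p$ is $r^3/2$-strongly convex. Since $W$ is affine in its second argument, the optimality condition shows that $\bar p$ is a convex combination of the $B(y_i)$. Hence $\norm{\bar p}\le6$ and $K_n(\bar p)\subset D$.

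Let $x=(p,w,s)$ minimize $J$. Any point with card $u_n$ has $\omega=1$ and $E=0$ against every $y_i$. Compare $x$ with $(\bar p,u_n,0)$ in \eqref{eq:dec}. Since $E\ge0$, $Q\ge0$, and $Q(u_n)\le1$, we get
\[
 \tfrac14\norm s^2+\tfrac14r^3\norm{p-\bar p}^2\le r^6 .
\]
Thus $\norm s\le r$ and $\norm{p-\bar p}\le r$.

Suppose, for a contradiction, that $\norm w>0.99$ and $\norm{w-u_j}>6r$ for all $j\le n$. We first show that
\begin{equation}
 \omega(x,y_i)\ge1/2\quad\text{for all }i. \label{eq:all}
\end{equation}

For the maximum, use $f(x,y_i)\le J(0,u_n,0)$. Since $W\ge-18$ and $W(0,\cdot)=0$, \eqref{eq:dec} gives
\[
 E(x,y_i)\le P(y_i)-\min_lP(y_l)+19r^3=O(r).
\]
Now \eqref{eq:all} follows from \eqref{eq:E}.

For an average, note that $h(x,y_i)=\sum_{j>n}\beta_1(w-u_j)$ is the same for all $i$. If it is at least $1/2$, then \eqref{eq:all} holds. Suppose it is smaller, and let $\bar E=\mathsf A_iE(x,y_i)$. Replacing $w$ by $0$ at most doubles each $1-\omega(x,y_i)$. By \eqref{eq:E}, it multiplies $\bar E$ by at most $32$. Replacing $w$ by $u_n$ makes $\bar E$ zero. Optimality of $x$ therefore gives
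\[
 \bar E+r^6Q(w)\le\min\{32\bar E,\ r^6Q(u_n)\}.
\]
Hence $Q(w)\le\frac{31}{32}Q(u_n)\le\frac{31}{32}(\frac12+r^3)$, which contradicts $\norm w>0.99$. This proves \eqref{eq:all}.

If $\norm{w-u_j}<6r$ for some $j>n$, replace $w$ by $Ow$, where $O$ is orthogonal and $Ou_j=u_n$. Otherwise, replace $w$ by $0$. In both cases $Q$ strictly decreases, while every $h(x,y_i)$, and hence every $\omega(x,y_i)$, is unchanged. By \eqref{eq:all} and \eqref{eq:Ewin}, every $E(x,y_i)$ is unchanged too. Thus $J$ strictly decreases, a contradiction.
\end{proof}

\paragraph{Random vectors.}
Draw $u_1,\dots,u_N,u_*$ independently and uniformly from the unit sphere. For a fixed $q$,
\begin{equation}
 \Pr[\norm{u_j-q}\le\lambda]\le\lambda^{k-1}. \label{eq:cap}
\end{equation}
Indeed, this part of the sphere lies on the boundary of a convex subset of a ball of radius $\lambda$, and surface area is monotone on convex bodies.

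Let $\Sigma$ be a fixed point, or a fixed triangle with vertices on the sphere. Cover it by $O(r^{-2})$ balls of radius $r$. Discretize the coefficient of a point of $[u_j,u_{j+1}]$ into $O(1/r)$ values, so that the point moves by at most $r$. For each value, one endpoint has coefficient at least $1/2$. Conditioning on the other endpoint and using \eqref{eq:cap}, we obtain
\begin{equation}
 \Pr\bigl[\dist([u_j,u_{j+1}],\Sigma)\le30r\bigr]\le O(r^{-3})(64r)^{k-1}\le r^{k/2}, \label{eq:edge}
\end{equation}
because $k\ge20$ and $r$ is small. Thus \eqref{eq:sep} fails with probability at most $N^4r^{k/2}\le r^{k/10}$. The hard distribution is the law of \eqref{eq:f} conditioned on \eqref{eq:sep}.

\paragraph{Truncation.}
Define $f^{(n)}$ by the formulas of Section~\ref{sec:hard}, with three changes. Omit all summands and factors indexed by a grid parameter $\tau\ge n$ or a card index $j\ge n$. Set $\theta_1=\theta_2=1$. Omit $\xi$ from $V$. The result is smooth for any choice of the vectors and depends only on $u_1,\dots,u_{n+5}$.

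At an $n$-blind point, the omitted summands vanish and the omitted factors equal one. The truncated $B$ therefore agrees with $B$ there, and the truncated $P$ agrees with $P+\xi$. For $n$-blind $x$ and $y$,
\begin{equation}
 f(x,y)=f^{(n)}(x,y)-\xi(s)+\xi(s'). \label{eq:trunc}
\end{equation}

\paragraph{Simulation.}
Fix the random seed of an algorithm that makes at most $N/20-1$ calls, each with at most $N$ scenarios. By antisymmetry, calls for $y$ have the same form as calls for $x$. Let $n_t=20t-19$. With the unconditioned vectors, answer call $t$ as follows.

For (E), return the value and gradient of $f^{(n_t)}$. For (M) or (W), compute $\bar p$ as in Lemma~\ref{lem:local}, using $B$ and $P$ truncated at $n_t$. Then return the minimizers over $K_{n_t+6}(\bar p)$ of the requested objective formed from $f^{(n_t+7)}$.

By induction, query $t$ depends only on $u_1,\dots,u_{n_t-1}$. Its vector $\bar p$ depends only on $u_1,\dots,u_{n_t+5}$, and its answer only on $u_1,\dots,u_{n_t+12}$. Nothing depends on $u_*$. Regard the output as one further query, and include the origin among the points of the first query.

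Call the simulation \emph{good} if the following hold for every $t$:
\begin{itemize}
\item every $\R^k$-block of every point in query $t$ is farther than $15r$ from both $\gamma([n_t,N])$ and $s^*$;
\item every block of $\bar p$ is farther than $15r$ from $\gamma([n_t+6,N])$.
\end{itemize}
These are at most $N^3$ conditions. Each compares a vector with an edge, or with $s^*$, that is independent of it. By \eqref{eq:cap} and \eqref{eq:edge}, the simulation fails to be good with probability at most $N^3r^{k/2}\le r^{k/10}$. After conditioning on \eqref{eq:sep}, this probability is at most $2r^{k/10}$.

Suppose that \eqref{eq:sep} holds and the simulation is good. We show by induction that it coincides with the true run and that all returned points lie in $D$. The induction hypothesis gives $X,Y\subset D$. The points of query $t$ are $n_t$-blind.

For (E), the answers agree by \eqref{eq:trunc}, because blindness is an open condition and $\xi$ vanishes near $D$.

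For (M) and (W), the simulated $\bar p$ is the true one. Indeed, the terms $\xi(s_i')$ add only a constant in (M), and they vanish in (W). By Lemma~\ref{lem:local}, all true minimizers lie in $K_{n_t+6}(\bar p)\subset D$. Goodness and separation make every point of this set $(n_t+7)$-blind. By \eqref{eq:trunc}, the true and simulated objectives differ by a constant on it. The returned sets are therefore equal.

\paragraph{Conclusion.}
On this event, the origin and both components of the output are $(N-2)$-blind. For any such $y$, Lemma~\ref{lem:class} gives $\hat x(y)=(B(y),0,0)$. By \eqref{eq:dec},
\[
 -\psi(y)=a_0-V(0)+\tfrac12r^3\norm{B(y)}^2+P(y).
\]
Here $P\ge-1/2$ and $P(0)=V(0)=9R^2/2$. Antisymmetry gives $G(x,y)=-\psi(x)-\psi(y)$. Hence the output satisfies
\[
 G(z)\ge2(a_0-5R^2)>a_0+1\ge G(0)/2 .
\]

Given $\kappa$ and $d$, take $r=\kappa^{-1/C_1}$ and $k=\lfloor d/5\rfloor\ge d/6$. In any remaining coordinates, add $\norm{x''}^2/2-\norm{y''}^2/2$. This preserves membership in the class, and all returned points vanish in these coordinates. It leaves $G(0)$ unchanged and can only increase $G(z)$. For $c=1/(120C_1)$ and sufficiently large $\kappa_0$, we have $\kappa^{cd}\le N/20-1$ and $2r^{k/10}\le\kappa^{-cd}$. \qed

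\subsection{Proof of Theorem~\ref{thm:grid}}

Scale $f$ so that $L=1$. Two calls determine the residual $\varrho(z)=\norm{z-\hat z}$. By Proposition~\ref{prop:basic},
\[
 \norm{z-z^*}\le\kappa\varrho(z),\qquad \varrho(z)\le2\kappa\norm{z-z^*}.
\]
If $\varrho(z)=0$, stop. Otherwise, take a $\varrho(z)/(4\kappa)$-net of the ball of radius $\kappa\varrho(z)$ about $z$. By the volume bound, at most $(1+8\kappa^2)^{2d}\le(3\kappa)^{4d}$ points suffice. The ball contains $z^*$, so some net point has residual at most $\varrho(z)/2$. Move to the net point with the smallest residual and repeat. After $t$ rounds, Proposition~\ref{prop:basic}(b) gives
\[
 G(z_t)\le4^{-t}\varrho(z_0)^2/2\le\kappa^24^{-t}G(z_0).
\]
Taking $t=\lceil\log_4(\kappa^2/\delta)\rceil$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:rsi}}

Scale $f$ so that $L=1$, and let $\alpha=\sqrt\epsilon\le1/(20\kappa^2)$. Put
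\[
 e_t=\norm{y_t-\hat y(x_t)},\qquad v=\hat x(\hat y(x_t))-x_t,\qquad \tilde v=(x_{t+1}-x_t)/\eta .
\]
Proposition~\ref{prop:basic}, the inequality $\psi\le f^*$, and \eqref{eq:rsi} give
\[
 \norm{\nabla\phi(x_t)}\le\norm v,\qquad
 \inner{\nabla\phi(x_t)}v\le-\frac{\norm v^2}\kappa,\qquad
 \phi(x_t)-f^*\le\frac{\norm v^2}2 .
\]
The first oracle call ensures $\norm{\hat x(y_{t+1})-\hat x(\hat y(x_t))}\le\kappa\alpha e_t$. The second then gives
\[
 \norm{\tilde v-v}\le\alpha(\norm v+\kappa\alpha e_t)+\kappa\alpha e_t\le\frac{\norm v+e_t}{10\kappa}.
\]
It follows that
\[
 \inner{\nabla\phi(x_t)}{\tilde v}\le\frac{-17\norm v^2+e_t^2}{20\kappa},\qquad
 \norm{\tilde v}^2\le2\norm v^2+e_t^2 .
\]
Moreover, $e_{t+1}\le\alpha e_t+\kappa\eta\norm{\tilde v}$. Since $\nabla\phi$ is $2\kappa$-Lipschitz and $2\kappa\eta^2=\eta/(6\kappa)$,
\begin{align*}
 \Phi(z_{t+1})
 &\le\phi(x_t)-f^*+\eta\inner{\nabla\phi(x_t)}{\tilde v}
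 +2\kappa\eta^2\norm{\tilde v}^2+\frac{\alpha^2e_t^2}\kappa\\
 &\le\phi(x_t)-f^*-\frac\eta{2\kappa}\norm v^2+\frac{e_t^2}{4\kappa}
 \le\Bigl(1-\frac\eta\kappa\Bigr)\Phi(z_t).
\end{align*}
Iterating this inequality and applying Proposition~\ref{prop:basic}(c) proves the theorem. \qed

\end{document}
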